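# Better Than Both Worlds Is Hard: Computational Limits of Replay Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay estimation (Swamy et al., 2022) combines $N$ demonstrations with simulator rollouts to estimate an expert's moments over horizon $H$ to within $\widetilde O(H^{3/2}/N)$. For large $N$ this beats both behavior cloning ($H^2/N$) and the empirical average ($H/\sqrt N$). With function approximation, the analysis needs an oracle that recovers the expert's parameters, and it was left open whether small generalization error is enough. We show that it is not enough for any polynomial-time method based on rollouts, unless polynomial-size circuits can learn DNF formulas. For linear experts, no such method improves on $\min\{dH^2/N,\,H/\sqrt N\}$ by a factor $H^\eta$ once the dimension $d$ is a large enough constant. For Natarajan dimension $d$, the exponent of the horizon is at least $2-\frac1{d+1}$. These bounds hold for a single known moment and extend to the imitation gap. The barrier is exact: an exponent bounded away from $2$ in all fixed dimensions is attainable if and only if disjunctions are weakly agnostically learnable, and in that case $3/2$ is attainable.

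## 1 Introduction

An online imitation learner has two resources: $N$ trajectories of an expert $\pi^E$, and a simulator in which to roll out its own policies. Moment-matching methods use them to find a policy whose moments

$$J_f(\pi)=\mathbb E_\pi\Big[\sum\nolimits_{t=1}^H f_t(s_t,a_t)\Big]$$

agree with the expert's. Their accuracy depends on how well $J_f(\pi^E)$ can be estimated. Averaging the demonstrations gives error $H/\sqrt N$, and rolling out the behavior cloning (BC) policy gives about $H^2/N$. In tabular MDPs, a combination of the two gives $H^{3/2}/N$ (Rajaraman et al., 2020), and this dependence on $H$ and $N$ is optimal (Rajaraman et al., 2021a).

Swamy et al. (2022) carry this "better than both worlds" rate over to function approximation with *replay estimation* (RE). RE trusts BC rollouts wherever a *membership oracle* vouches for BC, and it uses the demonstrations elsewhere. To build the membership oracle, they assume that the expert's parameters can be recovered. An earlier result for linear experts rests instead on confidence-set classification (Rajaraman et al., 2021b). BC needs neither, and Swamy et al. leave the resulting question open: *does a classifier that merely generalizes suffice to beat both worlds?*

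We answer no for all efficient methods that use the simulator through rollouts, as RE does, under a standard hardness assumption. The underlying reason is that ***a long horizon can assemble a hard learning problem out of trivial per-step classifiers.*** We make three contributions:

1. For linear experts, the better of BC and the empirical average is optimal among efficient estimators, up to a factor $H^\eta$ (Theorem 1). The exponent $3/2$ is already out of reach in Natarajan dimension $2$ (Theorem 2). The same bounds hold for the imitation gap (Corollary 1).
2. The lower bound survives the Lipschitz and weak margin assumptions of Swamy et al., even for per-step classes small enough to enumerate (Theorem 3). Thus parameter error cannot be replaced by generalization error in any efficient version of their reduction.
3. We prove a converse. Beating both worlds for linear experts is *equivalent* to weak agnostic learning of disjunctions (Corollary 2).

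The strongest earlier lower bound we know for this estimation problem is the statistical bound $\Omega(H^{3/2}/N)$ of Rajaraman et al. (2021a). We borrow their device of rare decisions that lead to absorbing states, and their reduction from estimation to imitation. The quadratic lower bound of Rajaraman et al. (2020) does not grant the learner additional rollouts.

The closest computational results are those of Golowich et al. (2024) and Rohatgi and Foster (2025), which together separate rollouts from resets for exploration in block MDPs. Swamy et al. (2023) use resets to speed up the planning step of moment matching, and Rohatgi et al. (2025) prove computational barriers for imitation with a misspecified class. In our instances the expert is realizable and planning is trivial. The hard part is estimating one number.

We describe the obstruction informally before stating the results.

## 2 The Missing Counterfactual

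Suppose a vehicle either continues to the end of a route or takes an exit. The expert exits rarely, and BC never does. To correct BC's value, we need to know what would have happened on the exiting demonstrations had the expert continued. There are two natural ways to find out.

**Prediction.** We can learn from rollouts to predict the outcome of continuing, and then apply the predictor where the expert exited. Suppose, however, that the state carries $x\in\{0,1\}^k$, and that at step $i$ the expert exits if $x_i=1$ and $i$ belongs to an unknown set $S$. Each step hides only one bit, but the expert exits on the event $\bigvee_{i\in S}x_i$. A predictor must be unbiased on this unknown disjunction, which is an agnostic learning problem.

**Subtraction.** If exits are confined to a small known region, we can compare rollouts in that region with the demonstrations that continue there. The difference is the missing outcome. A membership oracle supplies such a region.

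**Blocking both.** Split the horizon into $B$ blocks, with $B$ close to $H$, each with its own disjunction. In each block, let the expert exit only on a secret hyperplane of density $p$. On average, $\lambda=Np/B$ demonstrations land on each hyperplane. If it takes $d$ points to locate a hyperplane, then it takes $d+1$ before there is anything to subtract. When $B\lambda^{d+1}\ll1$, no block is likely to receive that many. We can therefore take $p\approx H^{1-1/(d+1)}/N$, and the error that remains is about $Hp$.

## 3 Theoretical Analysis

All proofs are in Appendix A.

**Notation.** We consider episodic MDPs with horizon $H$, actions $\{0,1\}$, time-dependent dynamics and a deterministic expert. States are bit strings. In a *linear instance of dimension $d$*, the expert is $\pi^E_t(s)=\mathbb 1\{\langle\theta^E_t,\phi_t(s)\rangle>0\}$ for known features $\phi_t(s)\in\mathbb Z^d$. There is one known moment $f$ with $f_t\in[0,1]$, and we write $J=J_f$. The features, or more generally the per-step policy classes, are given as circuits, as is $f$.

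A *rollout estimator* receives $N$ demonstrations. It may start episodes from the initial distribution and choose their actions adaptively. It may not reset the simulator to a state of its choice. It has *error* $\varepsilon$ if its output satisfies $|\widehat J-J(\pi^E)|\le\varepsilon$ with probability at least $3/4$.

Throughout, *efficient* means randomized polynomial time with polynomial advice, that is, polynomial-size circuits. The polynomial may depend on any quantity that we declare fixed.

**The two baselines.** The empirical average has error $O(H/\sqrt N)$. For linear instances BC is a linear program, and rolling it out gives error $O(dH^2\log(NH)/N)$. Both estimators are efficient.

**The hardness assumption.** For $S\subseteq[k]$, let $c_S(x)=\bigvee_{i\in S}x_i\in\{0,1\}$.

**Definition 1.** Disjunctions are *weakly agnostically learnable* if an efficient algorithm does the following. Given samples from any distribution $Q$ on $\{0,1\}^k\times\{\pm1\}$ with $\max_S\mathbb E_Q[y\,c_S(x)]\ge1/k$, it outputs with probability at least $3/4$ a circuit $h:\{0,1\}^k\to\{\pm1\}$ with $\mathbb E_Q[y\,h(x)]\ge1/\mathrm{poly}(k)$.

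By padding $x$, such a learner handles any correlation $\gamma$ in time $\mathrm{poly}(k,1/\gamma)$.

**Assumption A.** Disjunctions are not weakly agnostically learnable.

If Assumption A fails, then polynomial-size circuits PAC learn DNF formulas (Kearns et al., 1994; see Appendix A.7). Hardness of learning DNFs has been derived, in its uniform version, from random $k$-SAT (Daniely and Shalev-Shwartz, 2016), from local pseudorandom generators (Daniely and Vardi, 2021), and from subexponential LWE (Vardi, 2026). For comparison, the agnostic learner of Diakonikolas et al. (2025) takes time $2^{\widetilde O(k^{1/3})}$ at constant accuracy.

**Theorem 1 (linear experts).** *Suppose Assumption A holds. Fix $\kappa>0$, $\zeta\ge0$ and $\eta\in(0,1]$. There is a constant $d_0$ such that, with $N=\lceil H^\kappa\rceil$ and $d=d_0\lceil H^\zeta\rceil$, no efficient rollout estimator has error*

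$$H^{-\eta}\min\Big\{\frac{dH^2}{N},\ \frac{H}{\sqrt N}\Big\}$$

*on all linear instances of dimension $d$ for all large $H$.*

For example, take $\zeta=0$ and $N=H^2$. The dimension is constant, both baselines have error $\widetilde O(1)$, and the rate of RE would be $\widetilde O(H^{-1/2})$. Theorem 1 excludes even $H^{-0.01}$.

The next result gives an explicit exponent in every dimension. With two actions, the Natarajan dimension equals the VC dimension.

**Theorem 2 (Natarajan dimension $d$).** *Suppose Assumption A holds. Fix $d\ge1$, $\kappa>0$ and $\eta\in(0,1]$, and let $N=\lceil H^\kappa\rceil$. There are explicit classes $\Pi_t$, of Natarajan dimension at most $d$ and size $\mathrm{poly}(H)$, such that no efficient rollout estimator has error*

$$H^{-\eta}\min\Big\{\frac{H^{2-1/(d+1)}}{N},\ \frac{H}{\sqrt N}\Big\}$$

*on all instances with $\pi_t^E\in\Pi_t$ for all large $H$.*

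For $d=1,2,3,\dots$ the exponents are $3/2,\ 5/3,\ 7/4,\dots$

**Corollary 1 (imitation gap).** *In the settings of Theorems 1 and 2, and of Theorem 3 below, no efficient learner with the same access returns a policy whose imitation gap is at most the stated bound, with probability $0.9$, under each of the two rewards $f$ and $1-f$.*

Here the returned policy may be any randomized circuit.

## 4 Parametric Function Approximation: Reduction from Agnostic Learning

In the parametric setting of Swamy et al., the expert at time $t$ maximizes a score $\psi_\vartheta(s,a)$ over $a$, where $\vartheta$ lies in a subset $\Theta_t$ of the unit ball. They make three assumptions:

- **Lipschitz scores:** $\|\psi_\vartheta-\psi_{\vartheta'}\|_\infty\le L\|\vartheta-\vartheta'\|_2$.
- **Weak margin:** $\Pr_{\pi^E}(|\psi_\vartheta(s_t,1)-\psi_\vartheta(s_t,0)|\ge z)\ge e^{-\mu z}$ for all $\vartheta\in\Theta_t$ and $0\le z\le1/\mu$.
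- **Parameter recovery:** an oracle estimates the expert's parameter to within $\mathcal E$.

The leading term of their bound is $\widetilde O(H^{3/2}\sqrt{\mu L\mathcal E/N})$ for a discriminator class of constant size. We keep the first two assumptions.

**Theorem 3.** *Suppose Assumption A holds. Fix $\kappa>0$ and $\eta\in(0,1]$, and let $N=\lceil H^\kappa\rceil$. There is a family of parametric instances with $L=2$, $\mu=12$, constant parameter dimension and $|\Theta_t|=\mathrm{poly}(H)$, on which no efficient rollout estimator has error $H^{-\eta}\min\{H^2/N,\,H/\sqrt N\}$ for all large $H$.*

Enumerating $\Theta_t$ yields generalization error $\widetilde O(1/N)$. Substituting this for $\mathcal E$ would give $\widetilde O(H^{3/2}/N)$, which Theorem 3 excludes whenever $\kappa>1$. Enumeration also performs agnostic risk minimization and lists the version space, so these stronger per-step oracles do not help either.

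All three theorems come from one reduction. Its first ingredient is a random set that a few of its points do not locate.

**Definition 2 (hiding family).** Let $\nu$ be uniform on a finite set $U$, and let $C\subseteq U$ be a random *cell* with $\nu(C)=p$ always. Draw $C$, then draw $j$ independent uniform points of $C$. Let $C'$ be a conditionally independent copy of $C$ given these points. For $K\ge1$, the family is *$(p,r,K)$-hiding* if $\mathbb E\,\nu(C\cap C')\le Kp^2$ for every $j\le r-1$.

Random hyperplanes have this property, for the same reason that they serve in secret sharing (Shamir, 1979).

**Lemma 1.** *Let $q$ be prime, let $\theta$ be uniform on $\{0,\dots,q-1\}^n$, and let $C_\theta=\{(\alpha,\beta)\in U:\beta=\langle\theta,\alpha\rangle\}$.*

1. *For $U=\mathbb F_q^n\times\mathbb F_q$, with arithmetic modulo $q$, this family is $(1/q,\,n,\,2)$-hiding.*
2. *Let $2\le M\le q\le M^{n-r+1}$ and $R=nMq$. For $U=\{0,\dots,M-1\}^n\times\{0,\dots,R-1\}$, with integer arithmetic, it is $(1/R,\,r,\,2(nM)^r)$-hiding.*

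**The instances.** Let $H$ be a multiple of $2k$, let $m\ge1$, and set $B=mH/(2k)$. Each block $b\in[B]$ has a distribution $Q_b$ on $\{0,1\}^k\times\{\pm1\}$, a set $S_b\subseteq[k]$ and a cell $C_b$. For $i\in[k]$, put $t(b,i)=k\lfloor(b-1)/m\rfloor+i\le H/2$.

- *States.* There are open states $(b,u,x,w)$ and two absorbing states $\pm1$. Initially $b\in[B]$, $u\in U$ and $w\in\{\pm1\}$ are independent and uniform, and $x$ is drawn from the marginal of $Q_b$.
- *Transitions.* At an open state, action $1$ *exits* to the absorbing state $w$. Action $0$ keeps the state unchanged, except at time $H/2$, when it leads to the absorbing state $y\sim Q_b(\cdot\mid x)$.
- *Moment.* We take $f_t(s,a)=\mathbb 1\{t>H/2,\ s=+1\}$.
- *Expert.* At time $t(b,i)$, the expert exits from $(b,u,x,w)$ if $i\in S_b$, $x_i=1$ and $u\in C_b$. In all other cases it plays $0$.

The expert exits exactly when $u\in C_b$ and $c_{S_b}(x)=1$. Hence

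$$J(\pi^E)=\frac H4\Big(1+\frac1B\sum_{b}\big(\mathbb E_{Q_b}[y]-p\,\mathbb E_{Q_b}[y\,c_{S_b}(x)]\big)\Big).\tag{1}$$

Neither this value nor the simulator depends on the cells.

Draw the cells independently from a $(p,r,K)$-hiding family, and let $D$ be the $N$ demonstrations. Obtain $\widetilde D$ from $D$ by redrawing $(u,x,y)$ from $\nu\otimes Q_b$ in every demonstration that does not exit, keeping its actions equal to $0$. The next lemma says that subtraction fails.

**Lemma 2.** *Let $\lambda=Np/B$. If $p\le1/4$ and $\lambda\le1/3$, then the laws of $D$ and $\widetilde D$, averaged over the cells, satisfy*

$$\mathsf{KL}(D\,\|\,\widetilde D)\le6\,(KNp^2+B\lambda^{r+1}).$$

Only the exiting demonstrations in $\widetilde D$ depend on $S_b$. A block contains so few of them that a learning algorithm can guess what they reveal.

**Proposition 1.** *Let $r$ be constant, and let $H$, $N$, $m$, $1/p$ and the size of the estimator's input be polynomially bounded in $k$. Suppose that, for all large $k$, the cells come from a $(p,r,K)$-hiding family with*

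$$\lambda\le\tfrac13,\qquad KNp^2+B\lambda^{r+1}\le\tfrac1{300}.\tag{2}$$

*If an efficient rollout estimator has error $Hp/(20k)$ on all the instances above, then disjunctions are weakly agnostically learnable.*

The features and classes supplied to the estimator depend only on $k$.

## 5 A Matching Algorithm

We now check that the barrier is computational and that Assumption A is necessary. This direction uses standard tools: a doubly robust correction (Dudík et al., 2011) and multiaccuracy boosting (Hébert-Johnson et al., 2018).

Let $\widehat\pi$ be BC trained on half of the demonstrations. On any trajectory, let $G=\sum_tf_t(s_t,a_t)$, and let $\tau$ be the first time at which $\widehat\pi$ and $\pi^E$ disagree, with $\tau=\infty$ if there is none. The state sequence stopped at $\tau$ has the same law under both policies. So, for any functions $v_t(s_{1:t})\in[0,H]$,

$$J(\pi^E)=J(\widehat\pi)+\mathbb E_{\pi^E}\big[(G-v_\tau)\mathbb 1\{\tau\le H\}\big]-\sum_{t=1}^H\mathbb E_{\widehat\pi}\big[(G-v_t)\mathbb 1\{\tau=t\}\big].\tag{3}$$

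We estimate the first term from rollouts and the second from the held-out demonstrations. We choose $v_t$ to make the third negligible.

**Theorem 4.** *Fix $d$. For linear instances of dimension $d$ with $N\ge2$, error $O(H^{3/2}\sqrt{d\log(NH)}/N)$ is attainable with polynomially many rollouts. It is attainable efficiently if disjunctions are weakly agnostically learnable, or if the simulator can be reset to demonstrated states.*

Combining Theorem 4 with Theorem 1 for $\kappa=2$ and $\zeta=0$ gives an unconditional statement.

**Corollary 2.** *For linear instances, the following are equivalent.*

1. *Disjunctions are weakly agnostically learnable.*
2. *In every fixed dimension, some efficient rollout estimator has error $\widetilde O(H^{3/2}/N)$.*
3. *There is an $\eta>0$ such that, in every fixed dimension, some efficient rollout estimator has error $O(H^{2-\eta}/N)$ when $N=H^2$.*

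## 6 Discussion and open problems

Swamy et al. observe that parameter recovery can fail when generalization succeeds. Our instances are of this kind, since at most time steps no demonstration exits. They therefore do not contradict the guarantees for RE. They show what the stronger oracle buys: it lets RE avoid an agnostic learning problem.

**Scope.** Theorems 1–3 are conditional, which Theorem 4 shows to be unavoidable for linear experts. They concern rollout access and do not apply to a learner that can sample transitions from arbitrary states. Theorem 4 concerns moment estimation only, and it says nothing about the cost of matching the moments afterwards.

**The exponent in a fixed dimension.** We do not know whether $2-1/(d+1)$ is attained efficiently for all enumerable classes of dimension $d$. We also do not know whether the advice in Proposition 1 can be removed.

## A Proofs

### A.1 Hyperplanes are hiding (Lemma 1)

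In part 1, set $M=q$ and $r=n$. In both parts, each $\alpha$ has exactly one $\beta$ with $(\alpha,\beta)\in C_\theta$, which gives the stated density $p$. A uniform point of $C_\theta$ is $(\alpha_i,\beta_i)$ with $\alpha_i$ uniform and independent of $\theta$.

Take $j\le r-1$ such points and a fresh uniform $\alpha$. Let $V=\langle\theta,\alpha\rangle\bmod q$, and define $V'$ likewise from the conditional copy of $\theta$. Then

$$\mathbb E\,\nu(C\cap C')\le p\Pr(V=V')\le p\ \mathbb E\max_v\Pr\big(V=v\mid\alpha,(\alpha_i,\beta_i)_{i\le j}\big).$$

A subspace of $\mathbb F_q^n$ of dimension at most $j$ projects injectively onto some $j$ coordinates. Hence $\alpha$ lies in the span of $\alpha_1,\dots,\alpha_j$ modulo $q$ with probability at most $M^{j-n}\le1/q$.

Otherwise, given all the $\alpha$'s, $V$ is uniform and independent of $W=(\beta_i\bmod q)_{i\le j}$. In part 1 the bound is therefore $p\cdot2/q=2p^2$.

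In part 2 the points also reveal $Z=(\lfloor\beta_i/q\rfloor)_{i\le j}$, which takes at most $(nM)^j$ values. Still conditioning on the $\alpha$'s,

$$\mathbb E\max_v\Pr(V=v\mid W,Z)=\mathbb E\sum_z\max_v\Pr(V=v,Z=z\mid W)\le\frac{(nM)^j}{q}.$$

The total is at most $2p(nM)^{r-1}/q=2(nM)^rp^2$. ∎

### A.2 Subtraction fails (Lemma 2)

We use the second-moment method for mixtures (Ingster and Suslina, 2003). Let $\rho_b=\Pr_{Q_b}(c_{S_b}(x)=1)$. Suppose block $b$ has $j_b$ exiting and $N_b$ non-exiting demonstrations.

Let $\mathcal I$ record every demonstration's block, its bit $w$ and whether it exits, together with the full exiting demonstrations. This record is the same in $D$ and $\widetilde D$. A demonstration in block $b$ exits with probability $p\rho_b$, whatever the cell is. Thus, given $\mathcal I$, the cells are independent, and $C_b$ has the conditional law of Definition 2 given the $j_b$ observed points.

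Given $\mathcal I$ and $C_b=C$, the non-exiting triples $(u,x,y)$ of block $b$ are independent. Their density with respect to $\nu\otimes Q_b$ is

$$\Lambda_C=\frac{1-\mathbb 1\{u\in C\}\,c_{S_b}(x)}{1-p\rho_b}$$

in $D$, and it is $1$ in $\widetilde D$. Since $p\le1/4$,

$$\mathbb E_{\nu\otimes Q_b}[\Lambda_C\Lambda_{C'}]=\frac{1-2p\rho_b+\rho_b\,\nu(C\cap C')}{(1-p\rho_b)^2}\le1+2\nu(C\cap C').$$

Let $C,C'$ be independent draws of $C_b$ given $\mathcal I$. The conditional $\chi^2$ divergence of block $b$ is then at most

$$\mathbb E\big[e^{2N_b\nu(C\cap C')}-1\mid\mathcal I\big]\le(e^{2pN_b}-1)\,\frac{\mathbb E[\nu(C\cap C')\mid\mathcal I]}{p},$$

by convexity and $0\le\nu(C\cap C')\le p$. Averaged over the observed points, the last fraction is at most $Kp+\mathbb 1\{j_b\ge r\}$. The chain rule and $\mathsf{KL}\le\chi^2$ now give

$$\mathsf{KL}(D\,\|\,\widetilde D)\le\sum_b\mathbb E\big[(e^{2pN_b}-1)(Kp+\mathbb 1\{j_b\ge r\})\big].$$

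The count $N_b$ is dominated by $\mathrm{Bin}(N,1/B)$, and $e^{2p}-1\le3p$. Hence $\mathbb E[e^{2pN_b}-1]\le e^{3\lambda}-1\le6\lambda$.

The same bound holds conditionally on $r$ specified demonstrations exiting in block $b$. That event has probability at most $(p/B)^r$. Summing over the $\binom Nr$ choices gives $\mathbb E[(e^{2pN_b}-1)\mathbb 1\{j_b\ge r\}]\le6\lambda^{r+1}$.

The divergence is therefore at most $6B\lambda Kp+6B\lambda^{r+1}$, and $B\lambda=Np$. ∎

### A.3 From an estimator to a learner (Proposition 1)

Call $(Q,S)$ a *task* if $\mathbb E_Q[y\,c_S(x)]\ge1/k$ and $|\mathbb E_Q[y]|\le p/(2k)$. Let $\iota_S(x)$ be the least $i\in S$ with $x_i=1$, or $\bot$ if there is none. Let $T=\mathrm{poly}(k)$ be $N$ plus a bound on the number of rollouts.

A *packet* for a pair $(Q,S)$ consists of $T$ examples from $Q$ and $r$ *hints* $(x,\iota_S(x))$, with $x$ drawn from the marginal of $Q$. All of these are independent.

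**Step 1: a test for random labels.** Given one packet per block, the test proceeds as follows.

1. Draw the cells.
2. For each of the $N$ demonstrations, draw $b$ and $w$. With probability $p$, read the next unused hint of packet $b$, rejecting if none is left.
   - If a hint $(x,i)$ with $i\ne\bot$ was read, draw $u$ uniformly from $C_b$ and let the demonstration exit from $(b,u,x,w)$ at time $t(b,i)$.
   - Otherwise, draw $u\sim\nu$ and build a non-exiting demonstration from the next unused example $(x,y)$ of packet $b$.
3. Run the estimator. Answer each rollout by drawing $(b,u,w)$ and taking the next unused example of packet $b$.
4. Accept if $\widehat J<H/4-Hp/(16k)$.

The rollouts are simulated exactly; this is where we use the absence of resets. With unlimited hints, the demonstrations would have the law of $\widetilde D$. Hints run out with probability at most $B\binom N{r+1}(p/B)^{r+1}\le B\lambda^{r+1}\le1/300$.

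Condition (2) implies $p\le1/4$, so Lemma 2 and Pinsker's inequality give $\mathsf{TV}(D,\widetilde D)\le1/10$. The simulator and the value (1) do not depend on the cells. Consequently, with probability at least $3/4-1/10-1/300>5/8$, the test obtains an estimate within $Hp/(20k)$ of (1).

If all $B$ pairs are tasks, then (1) is at most $H/4-Hp/(8k)$. The test accepts with probability at least $5/8$.

Now replace every label $y$ by an independent uniform sign. The results are valid packets for pairs whose value (1) equals $H/4$. The test then accepts with probability at most $3/8$.

**Step 2: prediction on average.** We use the hybrid argument of Yao (1982), in the way Vadhan (2017) and Kothari and Livni (2018) turn refutation into learning. For a circuit $g$ with values in $\{-1,0,1\}$, define its *advantage* on $(Q,S)$ as $\mathbb E[y\,g(P,x)]$, where $P$ is a packet and $(x,y)\sim Q$ is fresh.

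Let $\mathcal D$ be any finitely supported distribution on tasks, and draw the $B$ tasks independently from it. Replace the $BT$ labels by uniform signs one at a time. Some replacement lowers the acceptance probability by at least $1/(4BT)$. Say it concerns the example $(x,y)$ in packet $b$.

Let $A_\pm\in\{0,1\}$ be the test's output at that stage when this label is set to $\pm1$. We have

$$A_y-\tfrac12(A_++A_-)=\tfrac12\,y\,(A_+-A_-),$$

so $\mathbb E[y(A_+-A_-)]\ge\delta:=1/(2BT)$.

The other packets, the uniform signs and all the test's coins are independent of the task and packet of block $b$. Fix them to values that preserve the inequality. Then $A_+-A_-$ is a circuit whose inputs are $x$ and the rest of packet $b$. Its size is at most a bound $s=\mathrm{poly}(k)$ that does not depend on $\mathcal D$. Its average advantage over $\mathcal D$ is at least $\delta$.

**Step 3: prediction on every task.** We apply minimax and sparsification, following Lipton and Young (1994). Let $\mathcal G$ be the finite set of such circuits of size at most $s$. Associate with each task its vector of advantages in $\mathbb R^{\mathcal G}$.

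By Step 2, the convex hull of these vectors misses $(-\infty,\delta)^{\mathcal G}$. A separating hyperplane has a nonnegative normal. Normalizing it gives a distribution on $\mathcal G$ whose mean advantage is at least $\delta$ on every task.

Let $I=\mathrm{poly}(k)$ be the input length, and sample $O(I/\delta^2)$ circuits from this distribution. By Hoeffding's inequality and a union bound over the $2^I$ inputs, some sample has average output within $\delta/2$ of the mean on every input. For every task, this list contains a circuit with advantage at least $\delta/2$. The list is the learner's advice.

**Step 4: guessing the hints.** Let $Q$ be as in Definition 1, with witness $S$. If $(Q,S)$ is not a task, a constant hypothesis has correlation greater than $p/(2k)$.

Otherwise, take a circuit $g$ in the list with advantage at least $\delta/2$. With probability at least $\delta/4$ over $P$, the function $g(P,\cdot)$ has correlation at least $\delta/4$ with $y$. Among $\lceil12/\delta\rceil$ packets, one has this property with probability at least $1-e^{-3}$.

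The learner can sample these packets except for their $r$ indices $\iota_S(x)$. It tries every circuit in the list, every packet, and all $(k+1)^r$ values of that packet's indices. For each resulting function, it tries both ways of replacing the output $0$ by a fixed sign; one of the two does not lower the correlation. It also tries the two constants.

There are polynomially many candidates. With probability at least $0.95$, one has correlation at least $\min\{\delta/4,\,p/(2k)\}$. Validation on polynomially many fresh examples finds a candidate with at least half that correlation, with overall probability at least $3/4$. ∎

### A.4 Choice of parameters (Theorems 1–3)

In each case we verify (2) and show that $Hp/(20k)$ exceeds the excluded error by a positive power of $H$. Proposition 1 then contradicts Assumption A. The primes below exist by Bertrand's postulate.

**Theorem 1.** Let $H=2k^{\lceil8/\eta\rceil}$, so that $k\le H^{\eta/8}$. Set

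$$m=\lceil H^\zeta\rceil,\qquad r=\Big\lceil\frac{4(\zeta+1)}\eta\Big\rceil,\qquad n=r+\Big\lceil\frac{4r(\kappa+1)}\eta\Big\rceil,\qquad M=\lceil H^{\eta/(4r)}\rceil.$$

Let $p_0=H^{-\eta/2}\min\{mH/N,\,N^{-1/2}\}$, and take a prime $q\in[1/p_0,\,2/p_0]$. For large $H$,

$$M\le H^{\eta/2}\le q\le H^{\kappa+1}\le M^{n-r+1}.$$

So Lemma 1(2) applies, with $p=1/(nMq)\le p_0$ and $K=O(H^{\eta/4})$. We obtain

$$KNp^2=O(H^{-3\eta/4}),\qquad\lambda\le2kH^{-\eta/2}\le2H^{-3\eta/8}.$$

Since $B\le H^{\zeta+1}$, also $B\lambda^{r+1}=O(H^{-(\zeta+1)/2})$. This proves (2) for large $H$. Moreover, $r\ge4$ gives $M\le2H^{\eta/16}$, and so

$$\frac{Hp}{20k}\ge\frac{Hp_0}{40nMk}=\Omega\Big(H^{-11\eta/16}\min\Big\{\frac{mH^2}N,\frac H{\sqrt N}\Big\}\Big).$$

It remains to show that the expert is linear. Let $\chi_{b,i}(s)$ indicate that $s$ is an open state of block $b$ with $x_i=1$. At most $m$ pairs satisfy $t(b,i)=t$, and at most one of their indicators is nonzero at any state. Write $u=(\alpha,\beta)$ and $C_b=C_{\theta_b}$. The expert exits exactly when

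$$-\frac12+\sum_{(b,i):\,t(b,i)=t}\mathbb 1\{i\in S_b\}\,\chi_{b,i}(s)\,\big(1-(\beta-\langle\theta_b,\alpha\rangle)^2\big)>0.$$

This expression is linear in the constant $1$, the indicators $\chi_{b,i}$, and their products with the degree-two monomials in $(\alpha,\beta)$. These features do not depend on $Q_b$, $S_b$ or $\theta_b$. There are at most $d_0m$ of them, where $d_0=2+\binom{n+2}2$. ∎

**Theorem 2.** Use Lemma 1(1) with $n=r=d$. Take $m=1$ and $H=2k^{\lceil3/\eta\rceil}$. Let

$$p_0=\tfrac1{40}\min\{B^{d/(d+1)}/N,\ N^{-1/2}\},$$

and set $p=1/q$ for a prime $q\in[1/p_0,\,2/p_0]$. Then $\lambda\le1/40$, $KNp^2\le2/1600$ and $B\lambda^{d+1}\le1/1600$, which gives (2). Also,

$$\frac{Hp}{20k}=\Omega\Big(k^{-2}\min\Big\{\frac{H^{2-1/(d+1)}}N,\frac H{\sqrt N}\Big\}\Big),\qquad k^2\le H^{2\eta/3}.$$

At $t=t(b,i)$, let $\Pi_t$ consist of the zero policy and the $q^d$ policies $\chi_{b,i}(s)\mathbb 1\{u\in C_\theta\}$. At later times it contains only the zero policy.

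Suppose $d+1$ states were shattered. They would all have $\chi_{b,i}=1$, and their points $u$ would all lie in one $d$-dimensional subspace $C_\theta$. One of these points is then a linear combination of the others. Any policy that labels the others $1$ must label it $1$, a contradiction. ∎

**Theorem 3.** Take the instances of Theorem 1 with $\zeta=0$. Let

$$\Theta_t=\Big\{\vartheta=\frac{(\theta/q,\ \omega)}{\sqrt{n+1}}:\ \theta\in\{0,\dots,q-1\}^n,\ \omega=\pm1\Big\}.$$

This subset of the unit ball has $2q^n=\mathrm{poly}(H)$ elements. Put $\psi_\vartheta(s,0)=0$. If $t=t(b,i)$ and $\chi_{b,i}(s)=1$, put

$$\psi_\vartheta(s,1)=\frac{\omega/2-|\beta-\langle\theta,\alpha\rangle|}R.$$

Otherwise put $\psi_\vartheta(s,1)=-1$. The expert has $\theta=\theta_b$, and $\omega=1$ exactly when $i\in S_b$.

Since $\|\alpha\|_2\le M\sqrt n$ and $R=nMq$, a change of parameter changes the score by at most

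$$\frac{|\Delta\omega|+\|\Delta\theta/q\|_2}{\sqrt n}\le\sqrt{\frac{2(n+1)}n}\,\|\Delta\vartheta\|_2\le2\|\Delta\vartheta\|_2.$$

Thus $L=2$.

The margin $|\psi_\vartheta(s,1)|$ is always at least $1/(2R)$. So a margin below $z\le1/12$ requires $Rz>1/2$ and $|\beta-\langle\theta,\alpha\rangle|<Rz+1/2<2Rz$. For each $\alpha$, at most $4Rz+1<6Rz$ values of $\beta$ qualify. An open state retains its initial $u$, which is uniform. Hence the probability of a margin below $z$ is at most $6z\le1-e^{-12z}$, and $\mu=12$ is valid. ∎

### A.5 The imitation gap (Corollary 1)

We follow Rajaraman et al. (2021a). The learner sees no rewards, so its output $\pi$ has the same law under $f$ and $1-f$. The two imitation gaps are negatives of each other. If each is at most $\varepsilon$ with probability $0.9$, then $|J(\pi)-J(\pi^E)|\le\varepsilon$ with probability at least $0.8$.

Averaging $O(H^2/\varepsilon^2)$ rollouts of $\pi$ gives an efficient estimator with error $2\varepsilon$. The polynomial slack in A.4 absorbs the factor $2$. ∎

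Planning plays no role in this bound. Let $\bar y=B^{-1}\sum_b\mathbb E_{Q_b}[y]$, so that $|\bar y|\le p/2$ on the instances used in A.3. Consider the two policies that exit at time $1$ when $w=+1$ and when $w=-1$, respectively, and otherwise never exit. Their values are $\frac H4(1\pm\frac12+\frac{\bar y}2)$, and (1) lies between them. A mixture of the two therefore matches the expert's moment.

### A.6 The upper bound (Theorem 4)

We use the following bound of Blumer et al. (1989). Given $n\ge2$ independent examples labeled by a homogeneous halfspace in $\mathbb R^d$, with probability $1-\delta$ every consistent homogeneous halfspace has error $O((d\log n+\log(1/\delta))/n)$.

A union bound over $t$ shows that, with probability $0.99$,

$$\epsilon:=\Pr\nolimits_{\pi^E}(\tau\le H)=O(dH\log(NH)/N).$$

The quantity inside the second expectation in (3) is observable on demonstrations and has second moment at most $H^2\epsilon$. By Chebyshev's inequality, its held-out average has error $O(H\sqrt{\epsilon/N})$ with probability $0.99$. This is the claimed rate. Likewise, $100N^2$ rollouts estimate $J(\widehat\pi)$ to within $H/N$ with probability $0.99$. It remains to bound each summand of the last term of (3) by $1/N$ in absolute value.

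**With resets.** Let $v_t$ be the sum of $f$ before time $t$ plus the return of a fresh rollout of $\widehat\pi$ from $s_t$. Identity (3) remains valid for this randomized $v_t$, and every summand is zero.

**Without resets.** Put $\gamma=1/(4HN)$ and draw $n$ rollouts of $\widehat\pi$. For each $t$, list one halfspace for every realizable labeling of the $n$ states seen at time $t$. There are at most $(n+1)^d$ labelings. They can be enumerated by adding one state at a time and solving linear programs.

For a suitable $n=\mathrm{poly}(H,N)$, with probability $0.99$ each list contains a halfspace that differs from $\pi_t^E$ with probability at most $\gamma/H$ under $\widehat\pi$.

Encode $s_{1:t}$ by a bit vector $x$. It has one coordinate $\mathbb 1\{\pi(s_{t'})\ne\widehat\pi_{t'}(s_{t'})\}$ for each $t'\le t$ and each $\pi$ in the list for time $t'$. Each of $\mathbb 1\{\tau\le t\}$ and $\mathbb 1\{\tau\le t-1\}$ equals a disjunction of $x$ except with probability at most $\gamma$. So the $t$-th summand is at most $4\gamma H=1/N$ in absolute value, provided that

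$$\max_S\big|\mathbb E_{\widehat\pi}[(G-v_t)\,c_S(x)]\big|\le\gamma H.\tag{4}$$

Start from $v_t=0$. Label each fresh rollout by a random sign $y$ with mean $(G-v_t)/H$, and run the weak learner on $(x,y)$ and on $(x,-y)$. Let $\sigma=1/\mathrm{poly}(H,N)$ be the correlation it guarantees.

Using repetition and validation, we either find $h$ with $\mathbb E[yh]\ge\sigma/2$ or correctly conclude (4), with arbitrarily small inverse-polynomial failure probability. In the first case, add $\sigma Hh/2$ to $v_t$ and clip to $[0,H]$. This lowers $\mathbb E_{\widehat\pi}[(G-v_t)^2]\le H^2$ by at least $\sigma^2H^2/4$. Hence (4) is reached after at most $4/\sigma^2$ updates. We make the total failure probability of these calls at most $0.01$.

If no efficient weak learner exists, exhaustive search over the hypotheses $2c_S-1$ and the constant $1$ provides one that uses polynomially many samples. This proves the claim about the number of rollouts. ∎
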